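# BEYOND STRAIGHT FLOWS: EXACT EULER SAMPLING FROM ALMOST INDEPENDENT COUPLINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow-matching coupling can be tuned so that the bias of a restricted model cancels the error of an Euler sampler. We show that such calibration needs neither model bias nor appreciable dependence between noise and data. Take a Gaussian source and any target with a positive continuous density and finite variance. Re-pairing an arbitrarily small fraction of independent pairs gives one coupling whose conditional-mean velocity generates the target exactly in $K$ Euler steps, simultaneously for all $K\ge2$. With one step, or with a jointly Gaussian coupling, exactness takes infinite mutual information. The price of calibration is regularity, and we determine its rate. For Gaussian-smoothed bounded data in $\mathbb R^d$, the least mutual information that improves on independence by a fixed amount, using an $L$-Lipschitz velocity, has order
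$$L^{-d\,[1-(d/(d+2))^{K-1}]}.$$
Smooth positive couplings attain this rate. In high dimension, an explicit mixture of two Gaussian couplings has exponentially small information and exponentially small two-step error.

## 1 INTRODUCTION

Flow matching generates samples by integrating the conditional mean velocity of segments that join noise to data (Lipman et al., 2023; Liu et al., 2023). The usual way to make a few integration steps suffice is to choose a strongly dependent coupling, which straightens the flow (Liu et al., 2023; Pooladian et al., 2023).

*Beyond Population Loss* (Anonymous, 2026) uses another mechanism. In a constant linear model, it selects a covariance at which projection bias and Euler error cancel. That covariance depends on the step count, and the cancellation disappears in the paper's realizable Gaussian example (its Appendix G.4). This raises a question: *can a coupling be calibrated to the sampler when the model makes no error, and how much dependence does that take?*

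It can, and almost no dependence is needed. Euler iterates do not follow the training marginals. A slight change to the first step can steer them into sets that training paths rarely visit, and on those sets a small amount of mass determines the conditional mean.

We prove three results. First, one coupling, arbitrarily close to independence, is exact for *every* budget $K\ge2$. It can even generate a different prescribed law at each budget. Second, for fixed accuracy we give matching upper and lower bounds on the information needed under a Lipschitz constraint. Third, in high dimension the effect already occurs for a two-component Gaussian mixture.

**Relation to prior work.** Tsimpos et al. (2026) prove, under regularity assumptions, that straight flows of linear interpolants require deterministic couplings. They also note that a singular interpolation schedule can collapse and re-expand the distribution. We retain the linear schedule and show that exact discrete sampling does not require determinism. Obzherin and Khrulkov (2026) study finite-step error over marginal-preserving velocity fields, whereas our field is always the flow-matching minimizer. Zhang and Zheng (2026) change the coupling while preserving that minimizer.

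Small score or velocity errors are known to be able to damage deterministic samplers (Li et al., 2024; Zhou, 2026). Guan et al. (2026, Example 1) show that a rare mixture component can make Euler's KL error infinite. Here the perturbation is the true conditional mean of a coupling with unchanged marginals, and it produces a prescribed output. To our knowledge, neither exact calibration near independence nor the information rate was known.

Several tools are classical. We use product density perturbations (Sarmanov, 1966) and switching measures from tomography (Lorentz, 1949); Zhang and Zheng also use the latter to preserve finitely many snapshots. Our digit construction follows ideas of Sawyer (1987) and Kenyon (1997). Maximal functions enter flow stability in Crippa and De Lellis (2008). Quantizing first and decoding afterwards is the strategy that beats linear control in Witsenhausen's (1968) counterexample (Mitter and Sahai, 1999).

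## 2 SAMPLER CALIBRATION WITHOUT MODEL ERROR

Let $\mu=\mathcal N(0,I_d)$ have density $\varphi$. Let $\nu$ be centered, with finite second moment and a positive continuous density $g$. The independent coupling $\pi_0$ has density $p_0(x,y)=\varphi(x)g(y)$. For $(X_0,X_1)\sim\pi\in\Pi(\mu,\nu)$, put
$$X_t=(1-t)X_0+tX_1,\qquad U=X_1-X_0,\qquad \bar u_\pi(z,t)=\mathbb E[U\mid X_t=z].\tag{1}$$
The field $\bar u_\pi$ minimizes $\mathcal L_\pi(v)=\int_0^1\mathbb E|v(X_t,t)-U|^2dt$ over all fields. Write $\bar u_0=\bar u_{\pi_0}$. With $t_k=k/K$, the sampler is
$$Z_0\sim\mu,\qquad Z_{k+1}=Z_k+K^{-1}\bar u_\pi(Z_k,t_k).\tag{2}$$
We measure dependence by the mutual information $I(\pi)=\mathrm{KL}(\pi\|\pi_0)$.

**Proposition 1 (Two rigid cases).** *Suppose $Z_K\sim\nu$. If $K=1$, or if $\pi$ is jointly Gaussian, then $I(\pi)=\infty$.*

*Proof.* For $K=1$, the variable $\mathbb E[X_1\mid X_0]$ has the same second moment as $X_1$, so it equals $X_1$. Thus $\pi$ is singular.

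A Gaussian coupling with finite information is nondegenerate. Its Euler step is the regression $\mathbb E[X_{t_{k+1}}\mid X_{t_k}=z]=A_kz$, and
$$A_k\operatorname{Cov}(X_{t_k})A_k^\top\prec\operatorname{Cov}(X_{t_{k+1}}).$$
Induction gives $\operatorname{Cov}(Z_K)\prec\operatorname{Cov}(X_1)$. □

### 2.1 Prescribing the conditional mean on small sets

General couplings are far more flexible. On small enough sets, their velocities can be specified freely at countably many times.

**Proposition 2 (Sparse reachability).** *Fix $\epsilon\in(0,1)$ and distinct times $s_1,s_2,\ldots\in(0,1)$. There are continuous weights $W_i:\mathbb R^d\times\mathbb R^d\to[1,\infty)$, depending only on $g$, $\epsilon$ and the times, with the following property. Let $\pi_1\in\Pi(\mu,\nu)$ have density $p_1$ with $|p_1/p_0-1|\le\epsilon/2$. Let Borel sets $A_i$ and Borel fields $w_i:A_i\to\mathbb R^d$ satisfy*
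$$\int_{A_i}W_i(z,w_i(z))\,dz\le1.\tag{3}$$
*Then some $\pi\in\Pi(\mu,\nu)$ has $\bar u_\pi(\cdot,0)=\bar u_{\pi_1}(\cdot,0)$ a.e., has $\bar u_\pi(\cdot,s_i)=w_i$ a.e. on every $A_i$, and has a density $p$ with*
$$p\ge(1-\epsilon)p_0,\qquad I(\pi)\le\chi^2(\pi\|\pi_0)\le\epsilon^2.\tag{4}$$

The proof, in Appendix B, adds paths through $A_i$ that shift the mean to $w_i$. A diffuse signed correction then restores both marginals and all earlier prescriptions.

## 3 ONE COUPLING IS EXACT FOR EVERY BUDGET

**Theorem 3 (Simultaneous exact calibration).** *Let $\epsilon\in(0,1)$, and let $\nu_2,\nu_3,\ldots$ be any probability laws on $\mathbb R^d$. There is one coupling $\pi\in\Pi(\mu,\nu)$, satisfying (4) and $\mathbb E X_1X_0^\top=0$, such that*
$$Z_K\sim\nu_K\qquad\text{for every }K\ge2.$$
*For each $K$, the iterates $Z_0,\ldots,Z_{K-1}$ have densities. In particular, taking $\nu_K=\nu$ makes every Euler sampler with at least two steps exact.*

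*Proof sketch.* Writing $m(x)=\mathbb E[X_1\mid X_0=x]$, the first iterate is
$$Z_1=\frac{(K-1)Z_0+m(Z_0)}K.\tag{5}$$
A digit construction gives one uniformly small $m$ for which every map (5) concentrates $\mu$ on a set of tiny volume, while preserving absolute continuity. The later steps pass through other tiny sets, and the last step transports the result to $\nu_K$. Proposition 2 realizes all these velocities together. Appendix C gives the details. □

By (4), $\pi=(1-\epsilon)\pi_0+\epsilon\pi'$ for another coupling $\pi'$. Hence $\mathcal L_\pi(v)\ge(1-\epsilon)\mathcal L_{\pi_0}(v)$ for every field, and almost all of the supervision noise remains. Since the cross-covariance vanishes, every model $v=A(t)x$ has exactly the same population objective as under independence.

The theorem does not exploit null sets. The iterates have densities, so every version of the conditional mean gives the same output. Moreover, $\bar u_\pi(\cdot,t)$ is continuous in $t$ locally in measure (Appendix B.1). The time-integrated loss therefore determines the field at the grid times.

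## 4 INFORMATION TRADES AGAINST REGULARITY AT A SHARP RATE

The fields in Theorem 3 are only Borel. To quantify the cost of regularity, take
$$\nu=\nu_c*\mathcal N(0,\Sigma),\qquad \nu_c\text{ centered and compactly supported},\quad\Sigma\succ0.\tag{6}$$
This includes Gaussians and Gaussian-smoothed finite datasets. Let $\eta_K$ be the $W_2$ error of the $K$-step sampler for $\pi_0$. Appendix D.1 shows that $\eta_K>0$. Define
$$\mathcal I_K(L,\eta)=\inf\Big\{I(\pi):\ \max_{k<K}\operatorname{Lip}\bar u_\pi(\cdot,t_k)\le L,\ \ W_2(\operatorname{Law}Z_K,\nu)\le\eta\Big\},\tag{7}$$
where the sampler may use any $L$-Lipschitz versions of the fields.

**Theorem 4 (Sharp information rate).** *Assume (6), and fix $K\ge2$ and $0<\eta<\eta_K$. There are $c,C>0$ such that, for all sufficiently large $L$,*
$$cL^{-\alpha}\le\mathcal I_K(L,\eta)\le CL^{-\alpha},\qquad \alpha=d\left[1-\Big(\frac d{d+2}\Big)^{K-1}\right].\tag{8}$$
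*The upper bound is achieved by $C^\infty$ densities $p_0/2\le p\le Cp_0$ whose velocities are $L$-Lipschitz at every time in $[0,1]$. Given any smooth $T$ with $T_\#\mu=\nu$, one can also require $\Pr(Z_K=T(Z_0))\ge1-\eta$, with constants depending on $T$.*

*Proof sketch.* Put $\vartheta=d/(d+2)$ and
$$\beta_1=0,\qquad\beta_{k+1}=\vartheta(1+\beta_k),\qquad\text{so}\quad\beta_k=\tfrac d2(1-\vartheta^{k-1}),\quad\alpha=2\beta_K.\tag{9}$$
Rounding the first iterate to a lattice of spacing $\ell_1$ costs information of order $\ell_1^2$. Moving a lattice of spacing $\ell_k$ onto one of spacing $\ell_{k+1}$ requires velocity bumps of height $\ell_{k+1}$ and radius $\ell_{k+1}/L$. These cost
$$\ell_{k+1}^2\big(\ell_{k+1}/(L\ell_k)\big)^d.$$
With $\ell_K=1$, all costs balance at $\ell_k=L^{\beta_k-\beta_K}$. A maximal inequality shows that no coupling amplifies displacements faster. See Appendix D. □

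For two steps, $\alpha=2d/(d+2)$. The exponent increases to $d$ as $K\to\infty$, and tends to $2(K-1)$ as $d\to\infty$.

Theorem 3 gives exactness and Theorem 4 gives smoothness. In general, the two cannot be combined.

**Proposition 5 (A smooth obstruction).** *Assume (6), $d=1$ and $K\ge2$. There is $c>0$ such that $I(\pi)\ge c$ whenever the fields $\bar u_\pi(\cdot,t_k)$, $k<K$, are $C^1$ and $Z_K\sim\nu$.*

The proof is in Appendix D.4.

## 5 AN EXPLICIT DESIGN IN HIGH DIMENSION

In high dimension, an Euler iterate can lie in a region of exponentially small training mass without any rounding. Take $\nu=\mathcal N(0,\frac94I_d)$ and $K=2$. The independent coupling then has $W_2$ error $\frac{21}{26}\sqrt d$. Let $\pi^G$ be the Gaussian coupling with independent coordinate pairs, each of correlation $-7/8$.

**Proposition 6 (Two Gaussian components suffice).** *Let $\epsilon=e^{-d/20}$ and $\pi=(1-\epsilon)\pi_0+\epsilon\pi^G$. For absolute constants $c,C>0$,*
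$$I(\pi)\le d\,e^{-d/20},\qquad W_2(\operatorname{Law}Z_2,\nu)\le Ce^{-cd},$$
*and the fields at times $0$ and $1/2$ are $Cd$-Lipschitz.*

The rare component has the right regression slope at the midpoint, and it dominates the posterior where the sampler lands. Appendix E contains the calculation.

**The statistical cost.** Fix a training rule that uses $n$ independent pairs, and a terminal risk with values in $[0,1]$. By Pinsker's inequality, the expected trained risks satisfy
$$|\mathfrak R_n(\pi)-\mathfrak R_n(\pi_0)|\le\sqrt{nI(\pi)/2}.\tag{10}$$
Thus the rate-optimal couplings of Theorem 4 cannot change any learner's risk by a constant until $n$ has order $L^\alpha$.

## 6 LIMITATIONS AND CONCLUSION

The results concern population minimizers, and the constructions use the target law. By (10), they do not provide a cheap training method. Singular targets are not covered. The constants in Theorem 4 depend on $d,K,\nu,\eta$. We do not determine its rate at $\eta=0$, or whether smooth exact calibration near independence is possible for $d\ge2$.

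Within this scope, two Euler steps behave very differently from one. One exact step forces a deterministic coupling, while all larger budgets can be made exact together with arbitrarily little dependence. At fixed accuracy, (8) gives the dependence needed for a given regularity.

## REPRODUCIBILITY STATEMENT

The appendices prove the remaining results from the standard facts listed in Appendix A. No claim rests on an experiment.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been machine-checked or independently refereed.

## A CONVENTIONS AND STANDARD FACTS

For a set $A$, $|A|$ is its Lebesgue measure. Throughout, $\kappa$ is a fixed smooth, even probability density supported in the unit ball. We use the chain rule and convexity of relative entropy, weak lower semicontinuity of $W_2$, and three further facts.

**(S1)** An atomless finite Borel measure on $\mathbb R^d$ can be pushed by a Borel map onto any Borel measure on $\mathbb R^d$ of the same mass. This follows from the measure isomorphism theorem (Kechris, 1995, Theorem 17.41).

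**(S2)** Let $\mathcal Mf(z)$ be the supremum of the averages of $|f|$ over balls centered at $z$. Then $|\{\mathcal Mf>\lambda\}|\le C_d\|f\|_1/\lambda$ (Stein, 1970, Chapter I).

**(S3)** If $\log\mathbb E_Qe^{\langle\xi,U-\mathbb E_QU\rangle}\le v|\xi|^2/2$ for all $\xi$, then $|\mathbb E_PU-\mathbb E_QU|^2\le2v\,\mathrm{KL}(P\|Q)$ (Boucheron et al., 2013, Lemma 4.18).

Appendix C uses all of Appendix B. Appendix D uses B.1 and B.2. Appendix E is independent of these.

## B PROOF OF SPARSE REACHABILITY

### B.1 Corrections invisible at specified times

Write $[z,u]_t=(z-tu,\,z+(1-t)u)$ for the endpoint pair with position $z$ at time $t$ and velocity $u$. This change of variables has Jacobian one. Put
$$M_tq(z)=\int(1,u)\,q([z,u]_t)\,du,\qquad\|q\|_*^2=\int q^2/p_0.\tag{11}$$
For a coupling density $p$, we have $M_tp=(\rho_t,\rho_t\bar u_\pi(\cdot,t))$, where $\rho_t$ is the density of $X_t$. In particular, $M_0p$ and $M_1p$ determine the marginals. Cauchy–Schwarz gives
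$$\|M_tq\|_1\le\int(1+|y-x|)|q|\le C\|q\|_*.$$
By the first inequality and approximation with continuous compactly supported functions, $t\mapsto M_tp$ is continuous in $L^1$. For $p>0$, this proves the continuity in measure stated in Section 3.

Fix $t\in(0,1)$ and a set $\mathcal T\subset[0,1]\setminus\{t\}$ of $N$ times. For $\mathbf a=(a_\tau)\in(\mathbb R^d)^{\mathcal T}$, put
$$\omega_\tau=\frac{[0,a_\tau]_\tau}{t-\tau}.$$
Adding $\omega_\tau$ to an endpoint pair fixes its position at time $\tau$ and moves its position at time $t$ by $a_\tau$. For $n\in\{0,1,2\}^{\mathcal T}$, write
$$c_n=\prod_\tau(-1)^{n_\tau}\binom2{n_\tau},\qquad n\cdot\mathbf a=\sum_\tau n_\tau a_\tau,\qquad n\cdot\omega=\sum_\tau n_\tau\omega_\tau.$$
Thus $c_0=1$ and $\sum|c_n|=4^N$. If the $a_\tau$ are independent and uniform on a unit cube, then $n\cdot\mathbf a$ has density at most one for each $n\ne0$.

**Lemma 7 (Switching).** *Let $G\ge0$ satisfy $\int(1+|y-x|)G<\infty$. Let $\Lambda(z,\cdot)$ be a jointly Borel family of probability densities for $\mathbf a$, supported in one bounded set. For $\zeta=[z,u]_t$, define*
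$$H(\zeta)=\sum_{n\ne0}c_n\int G(\zeta-n\cdot\omega)\,\Lambda(z-n\cdot\mathbf a,\mathbf a)\,d\mathbf a.\tag{12}$$
*Then $M_\tau(G+H)=0$ a.e. for every $\tau\in\mathcal T$.*

*Proof.* Let $F(x,y)=f((1-\tau)x+\tau y)(1,y-x)$ with $f$ bounded and Borel. Translation gives
$$\int F\,(G+H)=\iint G(\zeta)\Lambda(z,\mathbf a)\sum_nc_nF(\zeta+n\cdot\omega)\,d\mathbf a\,d\zeta.$$
The sum is a product of second differences applied to $F$. One is in direction $\omega_\tau$, along which $F$ is affine, so the sum vanishes. □

### B.2 Prescribing the first step

For bounded Borel $m:\mathbb R^d\to\mathbb R^d$ with $\int m\,d\mu=0$, put
$$p^m(x,y)=\varphi(x)\{g(y)-m(x)\cdot\nabla\kappa(y)\}.\tag{13}$$
Its marginals are $\mu$ and $\nu$, and $|p^m/p_0-1|\le C_g\|m\|_\infty$. For small $m$ it is therefore a coupling density. Integration by parts gives $\mathbb E[X_1\mid X_0=x]=m(x)$.

### B.3 Proof of Proposition 2

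We construct $p_{i+1}=p_i+G_i+H_i$, where
$$G_i([z,u]_{s_i})=\mathbf 1_{A_i}(z)\,\kappa(u-b_i(z)),\tag{14}$$
while maintaining
$$\int_{A_i}(2+|b_i|)\le1,\qquad\|G_i\|_*\le\epsilon2^{-i-2},\qquad|H_i|\le\epsilon2^{-i-2}p_0.\tag{15}$$
At stage $i$, take $t=s_i$, $\mathcal T=\{0,1,s_1,\ldots,s_{i-1}\}$ and $N=i+1$.

*A bound independent of the prescriptions.* The earlier stages give $0\le p_i\le2p_0+\sum_{j<i}G_j$. Substituting $z'=z+(s_j-t)u$ and using (15),
$$\int(1+|u|)\,G_j([z,u]_t)\,du\le\|\kappa\|_\infty|s_j-t|^{-d}.$$
For $p_0$, substitute $y=z+(1-t)u$, bound $\varphi$ by its maximum, and use the first moment of $g$. Together these give
$$\int(1+|u|)\,p_i([z,u]_t)\,du\le C_i(1+|z|),$$
where $C_i$ depends only on $g$ and the times.

Write $M_tp_i=(\rho,J)$, and set $b_i=(1+\rho)w_i-J$ on $A_i$. Then $M_t(p_i+G_i)=(1+\rho)(1,w_i)$ on $A_i$.

*The weights.* By the preceding bound, there is a function $r_i(z,w)=C_i'(1+|z|)(1+|w|)$, depending only on $g$ and the times, with two properties for $z\in A_i$. It satisfies $r_i(z,w_i(z))\ge2+|b_i(z)|$. It also satisfies
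$$\big|[z,u]_t+n\cdot\omega\big|\le r_i(z,w_i(z))$$
for all $n$, whenever $|u-b_i(z)|\le1$ and every $a_\tau\in[0,1]^d$. Put
$$\Omega(r)=\max_{|\zeta|\le r}\frac1{p_0(\zeta)},\qquad W_i=D_i\{r_i+\Omega(r_i)\},$$
with $D_i\ge2\cdot3^N$ to be chosen. Condition (3) gives $|A_i|\le1/D_i$, the first bound in (15), and $\|G_i\|_*^2\le\|\kappa\|_\infty/D_i$.

*The correction.* Draw the $a_\tau$ independently and uniformly from $[0,1]^d$. For every $z$, the event
$$z+n\cdot\mathbf a\notin A_i\quad\text{for all }n\ne0$$
has probability at least $1-3^N|A_i|\ge1/2$. Let $\Lambda(z,\cdot)\le2$ be the density conditioned on this event, and define $H_i$ by (12). Then $H_i([z,u]_t)=0$ for $z\in A_i$.

If an integrand in (12) is nonzero, then $z'=z-n\cdot\mathbf a$ lies in $A_i$, and $1/p_0(\zeta)\le\Omega(r_i(z',w_i(z')))$. The density bound for $n\cdot\mathbf a$ therefore yields
$$\frac{|H_i|}{p_0}\le2\cdot4^N\|\kappa\|_\infty\int_{A_i}\Omega(r_i(z',w_i(z')))\,dz'\le\frac{2\cdot4^N\|\kappa\|_\infty}{D_i}.$$
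A choice of $D_i$ depending only on $i,\epsilon,\kappa$ now gives (15). By Lemma 7, this stage preserves $M_\tau p_i$ for every $\tau\in\mathcal T$.

*The limit.* By (15), $p_i$ converges in $\|\cdot\|_*$ to a function $p\ge(1-\epsilon)p_0$ with $\|p-p_0\|_*\le\epsilon$. Continuity of each $M_t$ passes the marginals and all prescriptions to the limit. Since $\chi^2(\pi\|\pi_0)=\|p-p_0\|_*^2$, this proves (4). □

## C PROOF OF SIMULTANEOUS EXACT CALIBRATION

### C.1 One function that compresses every first step

**Lemma 8.** *Given $\delta_1,\delta_2,\ldots>0$, there is a Borel $f:[0,1)\to[0,1]$ with the following property. For $\xi$ uniform and every integer $n\ge1$, the variable $n\xi+f(\xi)$ has a density and lies in a compact set of measure at most $\delta_n$.*

*Proof.* Choose primes $P_i>i$ with $(i+1)^2/P_i\le\delta_i$. Put $N_0=1$ and $N_i=P_1\cdots P_i$. Expand $\xi=\sum_i\xi_i/N_i$, with independent uniform digits $\xi_i\in\{0,\ldots,P_i-1\}$. Let $f_i$ be the residue of $-i\xi_i$ modulo $P_i$ in the same range, and put $f(\xi)=\sum_if_i/N_i$.

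Fix $n$. Then
$$n\xi+f(\xi)=\sum_i\frac{q_i}{N_i},\qquad q_i=n\xi_i+f_i\equiv(n-i)\xi_i\pmod{P_i}.$$
Since $P_n$ divides $q_n$, the sum over $i\le n$ lies in $N_{n-1}^{-1}\mathbb Z\cap[0,n+1)$. The remaining sum lies in $[0,(n+1)/N_n]$. The range is thus covered by finitely many closed intervals of total length at most $(n+1)^2/P_n$.

For $i>n$, the number $n-i$ is invertible modulo $P_i$. For $J>n$, the residue of $\sum_{i=n+1}^Jq_iN_J/N_i$ modulo $N_J/N_n$ therefore determines $\xi_{n+1},\ldots,\xi_J$. Indeed, reduce modulo $P_J$ to find $\xi_J$, subtract $q_J$, divide by $P_J$, and repeat. There are as many digit strings as residues, so this residue is uniform.

Letting $J\to\infty$ shows that $N_n(n\xi+f(\xi))$ is uniform modulo one. Hence $n\xi+f(\xi)$ gives zero probability to every null set. □

### C.2 Proof of Theorem 3

Apply Proposition 2 to an enumeration of $\mathbb Q\cap(0,1)$, and index its weights by time. We first bound all velocities that will be used, and only then choose the sets.

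*Advance bounds.* For integers $r\ge1$, put
$$S_r=\{r-1\le|z|<r\},\qquad\theta_r=\mu(|x|\ge2r+1)>0.$$
Let $Q_K$ be the quantile function of $|Y|$ for $Y\sim\nu_K$, and put $V_K(r)=\max\{r,Q_K(1-\theta_r)\}$. For $1\le k<K$ and $z\in S_r$, define
$$\overline W_{K,k}(z)=\max\{W_{k/K}(z',w):|z'|\le r,\ |w|\le2KV_K(r)\}.$$
These functions are locally bounded and at least one. We will choose sets $A_{K,k}$ with
$$\int_{A_{K,k}}\overline W_{K,k}\le2^{-K}\min\{1,|S_1|\}.\tag{16}$$

*The first step.* Partition $\mathbb R^d$ into cubes $\ell(j+[0,1)^d)$, $j\in\mathbb Z^d$. On cube $j$, put $\psi(x)=\ell f^{(j)}(x_1/\ell-j_1)$, where $f^{(j)}$ comes from Lemma 8 with tolerances $\delta_{j,n}$. Set
$$m(x)=\Big(\psi(x)-\int\psi\,d\mu-\sum_{i=1}^d\frac{\int y_i\psi(y)\,d\mu(y)}{\int|y_i|\,d\mu(y)}\operatorname{sign}x_i\Big)\mathbf e_1,$$
with $\operatorname{sign}0=1$. Then
$$\int m\,d\mu=0,\qquad\int m(x)x^\top d\mu=0,\qquad|m|\le(d+1)\ell.$$
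Fix $\ell$ so that $|m|\le1$ and $|p^m/p_0-1|\le\epsilon/2$. This choice does not depend on the tolerances.

The subtracted terms are constant on each cube. For $x=\ell(j+\xi)$ and $n=K-1$, the iterate (5) is therefore a translate of
$$\frac\ell K\big(n\xi_1+f^{(j)}(\xi_1),\ n\xi_2,\ldots,n\xi_d\big).$$
So $Z_1$ has a density. The image of cube $j$ lies in a compact set of measure at most $\delta_{j,K-1}$, inside a ball whose radius depends only on $j$ and $\ell$. Let $A_{K,1}$ be the union of these sets. Choose the tolerances so that (16) holds for $k=1$ and all $K$.

*The intermediate steps.* The union of all $A_{K,1}$ has measure at most $|S_1|/2$. Its complement thus has positive measure in every shell $S_r$. In this complement, choose pairwise disjoint Borel sets $A_{K,k}$, $2\le k<K$, which satisfy (16) and meet every shell in positive measure.

For $1\le k\le K-2$, use (S1) to choose a Borel map $F_{K,k}$ on $A_{K,k}$ that preserves each shell. On $S_r$, it sends the law of $Z_k$ to the uniform measure of the same mass on $A_{K,k+1}\cap S_r$. Put $Z_{k+1}=F_{K,k}(Z_k)$. All these iterates have densities.

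*The last step.* We have $|Z_1|\ge(|Z_0|-1)/2$, and the intermediate steps preserve shells. Hence
$$h_r:=\Pr(|Z_{K-1}|<r)\le1-\theta_r,\qquad h_0=0.$$
Realize $Y\sim\nu_K$ together with a uniform variable $\xi$ such that $|Y|=Q_K(\xi)$. The law of $Y$ restricted to the event $h_{r-1}\le\xi<h_r$ has mass $\Pr(Z_{K-1}\in S_r)$. It is supported in the ball of radius $V_K(r)$.

Applying (S1) on each shell gives a Borel map $F_{K,K-1}$ with $F_{K,K-1}(Z_{K-1})\sim\nu_K$ and $|F_{K,K-1}|\le V_K(r)$ on $S_r$.

*Realization.* At time $k/K$, prescribe the velocity $K(F_{K,k}(z)-z)$ on $A_{K,k}$. Its norm on $S_r$ is at most $2KV_K(r)$. Sets belonging to the same time are disjoint, because the times $1/K$ are distinct and all other sets were chosen disjointly.

Each budget uses a given time at most once, so summing (16) over $K$ gives (3). Proposition 2 with $p_1=p^m$ now supplies $\pi$. The iterates have densities, so its sampler follows the prescribed maps almost surely. Finally, $\mathbb EX_1X_0^\top=\int m(x)x^\top d\mu=0$. □

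## D PROOFS OF THE REGULARITY RESULTS

Assume (6) throughout this appendix.

### D.1 The independent sampler

Under $\pi_0$, write $X_1=Y+\Sigma^{1/2}N$, with $Y\sim\nu_c$ and $N$ an independent standard Gaussian. Put
$$Q_t=(1-t)^2I_d+t^2\Sigma,\qquad B_t=(t\Sigma-(1-t)I_d)Q_t^{-1}.$$
Given $(X_t,Y)$, the velocity $U$ is Gaussian with mean $B_tX_t+(I_d-tB_t)Y$ and a deterministic covariance bounded by $I_d+\Sigma$. Since $Y$ is bounded, the conditional laws of $U$ given $X_t=z$ satisfy the hypothesis of (S3) with one constant. Also,
$$\bar u_0(z,t)=B_tz+(I_d-tB_t)\,\mathbb E[Y\mid X_t=z].\tag{17}$$
The last expectation is bounded, and so is its derivative $t\operatorname{Cov}(Y\mid X_t=z)Q_t^{-1}$. Thus $\bar u_0$ is smooth and $L_*$-Lipschitz in space on $[0,1]$, for some $L_*\ge1$. Its time-one flow is a smooth transport from $\mu$ to $\nu$, so a map $T$ as in Theorem 4 exists. The density $\rho_t^0$ of $X_t$ is positive and jointly smooth.

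Let $\Psi_k(x)$ be the $k$th Euler iterate for $\pi_0$, started at $x$. By (17), $\Psi_K(x)$ differs by a bounded function from $Px$, the Euler output for the target $\mathcal N(0,\Sigma)$. The proof of Proposition 1 gives $PP^\top\prec\Sigma$. Each coordinate of $\Psi_K(Z_0)$ therefore has strictly lighter Gaussian tails than under $\nu$. Hence $\eta_K>0$.

With $D_t(z)=\mathbb E_{\pi_0}[X_1\mid X_t=z]$, step $k$ is
$$z\longmapsto\frac{1-t_{k+1}}{1-t_k}\,z+\frac{D_{t_k}(z)}{K(1-t_k)},\qquad\nabla D_t=\frac{t\operatorname{Cov}(X_1\mid X_t=z)}{(1-t)^2}\succeq0.$$
Monotonicity of $D_t$ and telescoping give
$$|\Psi_k(x)-\Psi_k(x')|\ge|x-x'|/K\qquad(k\le K-1).\tag{18}$$
In particular, $\Psi_k(Z_0)$ has a bounded density for $k\le K-1$.

### D.2 The lower bound in Theorem 4

*Information controls the velocity change.* Suppose $I(\pi)<\infty$, and put $e_k=(\bar u_\pi-\bar u_0)(\cdot,t_k)$. Let $\mathcal K(z)$ be the relative entropy between the conditional laws of $U$ given $X_{t_k}=z$ under $\pi$ and $\pi_0$. With $\Phi(r)=r\log r-r+1\ge0$, the chain rule reads
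$$I(\pi)=\int\rho^0_{t_k}\,\Phi(\rho_{t_k}/\rho^0_{t_k})+\int\rho_{t_k}\mathcal K.$$
Where $\rho_{t_k}<\rho^0_{t_k}/2$, use $\Phi\ge\Phi(1/2)>0$. Elsewhere, use $|e_k|^2\le C\mathcal K$, which follows from (S3). This gives
$$\int\min\{1,|e_k|^2\}\,\rho^0_{t_k}\le C\,I(\pi).\tag{19}$$

*A pointwise estimate.* If $f\ge0$ is $2L$-Lipschitz and $\mathcal M(f^2)(z)\le\lambda^2$, then
$$f(z')\le C_d\max\{\lambda,\ \lambda^{1-\vartheta}(L|z-z'|)^\vartheta\}.\tag{20}$$
To see this, suppose $a=f(z')>0$, and put $r=a/(4L)$ and $\Delta=|z-z'|$. Then $f\ge a/2$ on $B(z',r)\subset B(z,r+\Delta)$, so
$$\lambda^2\ge\frac{a^2}4\Big(\frac r{r+\Delta}\Big)^d.$$
The cases $\Delta\le r$ and $\Delta>r$ give the two terms in (20).

*Propagation.* Let the grid fields be $L$-Lipschitz, with $L\ge L_*$, and fix $R$. Choose a ball $B$ containing the $2$-neighborhood of $\{\Psi_k(x):|x|\le R,\ k<K\}$. The functions
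$$f_k=\min\{|e_k|,\ 1,\ \operatorname{dist}(\cdot,B^c)\}$$
are $2L$-Lipschitz, and (19) gives $\int f_k^2\le C_RI(\pi)$.

Take $\lambda=\delta L^{-\beta_K}$. By (S2) and (18), outside a set of $\mu$-measure at most $C_RI(\pi)/\lambda^2$, every seed $|x|\le R$ satisfies
$$\mathcal M(f_k^2)(\Psi_k(x))\le\lambda^2\qquad\text{for all }k<K.$$
For such a seed, put $\Delta_k=|Z_k-\Psi_k(x)|$. We claim that $\Delta_k\le C_k\lambda L^{\beta_k}$ for $1\le k\le K$, provided $\delta$ is below a constant independent of $L$ and $\pi$.

For $k=0$, we have $\Delta_0=0$, and (20) gives $f_0(Z_0)\le C\lambda$. For $1\le k<K$, the induction hypothesis, (20) and (9) give
$$f_k(Z_k)\le C\lambda L^{\vartheta(1+\beta_k)}=C\lambda L^{\beta_{k+1}}.$$
For small $\delta$, these bounds imply $\Delta_k\le1$ and $f_k(Z_k)<1$. Hence $f_k(Z_k)=|e_k(Z_k)|$. The inequality $\Delta_{k+1}\le(1+L_*)\Delta_k+|e_k(Z_k)|$ closes the induction. Consequently,
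$$\Pr\big(|Z_K-\Psi_K(Z_0)|>C\delta\big)\le\mu(|x|>R)+C_R\,\delta^{-2}L^\alpha I(\pi).$$

If the lower bound failed, there would be a sequence of admissible pairs $(\pi,L)$ with $L^\alpha I(\pi)\to0$. Their outputs would converge in probability to $\Psi_K(Z_0)$. Lower semicontinuity of $W_2$ would give $\eta_K\le\eta$, a contradiction. □

### D.3 The upper bound in Theorem 4

We construct a field with Lipschitz constant $CL$; rescaling $L$ then gives the statement. Fix an integer $R\ge1$, the cube $\mathcal Q=[-R,R]^d$, and $\gamma\in(0,1)$. Constants may depend on $R$ and $\gamma$ unless stated otherwise, but never on $L$. All limits are as $L\to\infty$.

*Compact perturbations.* Suppose $\pi$ has density $p_0+\sigma\ge p_0/2$, where $\sigma$ is smooth, uniformly bounded and supported in a fixed compact set. Writing $M_t\sigma=(\rho^\sigma,J^\sigma)$, we have
$$\bar u_\pi-\bar u_0=\frac{J^\sigma-\rho^\sigma\bar u_0}{\rho_t^0+\rho^\sigma}.$$
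The numerator vanishes outside a fixed ball, on which the denominator is bounded below. Uniformly in $t\in[0,1]$, it follows that
$$|\bar u_\pi-\bar u_0|(z,t)\le C|M_t\sigma(z)|,\qquad\operatorname{Lip}\bar u_\pi(\cdot,t)\le C(1+\|\nabla\sigma\|_\infty).\tag{21}$$

*The intended iterates.* Let $\ell_k$ be the smallest integer power of two that is at least $L^{\beta_k-\beta_K}$. Thus $\ell_1\le\cdots\le\ell_K=1$ and $\ell_{K-1}\to0$. Let $c_k(x)$ be the center of the dyadic cube of side $\ell_k$ containing $x$. For most seeds $x\in\mathcal Q$, we will arrange
$$Z_k=\Psi_k(c_k(x))+\frac{x-c_k(x)}L\quad(1\le k<K),\qquad Z_K=T(x).\tag{22}$$

*The first step.* Choose a smooth even $\chi_0:\mathbb R^d\to[0,1]$, compactly supported in $(-\frac12,\frac12)^d$ and equal to one on a set of measure at least $1-\gamma$. Put
$$m(x)=\Big(\frac KL-K+1\Big)\,\chi_0\Big(\frac{x-c_1(x)}{\ell_1}\Big)\,(x-c_1(x))$$
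on $\mathcal Q$, and $m=0$ elsewhere. Call $x\in\mathcal Q$ *good* if this cutoff equals one. The other seeds in $\mathcal Q$ have total volume at most $\gamma|\mathcal Q|$.

The function $m$ is smooth and odd, with $|m|\le C\ell_1$ and $|\nabla m|\le C$. Since $\Psi_1(x)=(1-1/K)x$, formula (5) gives (22) for $k=1$ and every good seed.

Let $p_1=p^m$, and write $M_{t_k}p_1=(\rho_k,\rho_kv_k)$. By (21), $|v_k-\bar u_0(\cdot,t_k)|\le C\ell_1$. Both $\rho_k$ and $v_k$ are uniformly bounded in $C^1$ on bounded sets.

*The later steps.* Fix $1\le k<K$, and put $r_k=\sqrt d\,\ell_{k+1}/L$. For each level-$k$ center $c\in\mathcal Q$, take the ball $B(\Psi_k(c),2r_k)$. Let $A_k$ be their union. Since $r_k/\ell_k\le CL^{\vartheta^k-1}\to0$, (18) makes these balls disjoint for large $L$. Moreover,
$$|A_k|\le C(r_k/\ell_k)^d\le CL^{-2\beta_{k+1}}.\tag{23}$$

On the ball belonging to $c$, put $x_c(z)=c+L(z-\Psi_k(c))$ and $c'=c_{k+1}(c)$. Define
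$$F(z)=\begin{cases}\Psi_{k+1}(c')+(x_c(z)-c')/L,&k<K-1,\\ T(x_c(z)),&k=K-1,\end{cases}\qquad e(z)=K(F(z)-z)-v_k(z).$$
Then $|e|\le C\ell_{k+1}$ and $|\nabla e|\le CL$. For $k<K-1$, the first bound follows by subtracting the identity
$$K(\Psi_{k+1}(c)-\Psi_k(c))=\bar u_0(\Psi_k(c),t_k),$$
since all resulting differences are $O(\ell_{k+1})$. For $k=K-1$, it follows because $x_c(z)$ stays within distance $2\sqrt d$ of $\mathcal Q$. The gradient bound is the chain rule.

Choose a smooth $\chi:\mathbb R^d\to[0,1]$ equal to one on $B(0,1)$ and compactly supported in $B(0,2)$. On each ball, set
$$\lambda(z)=\ell_{k+1}\,\chi\Big(\frac{z-\Psi_k(c)}{r_k}\Big),\qquad b=v_k+(1+\ell_{k+1}^{-1})\,e,$$
$$G_k([z,u]_{t_k})=\lambda(z)\,\rho_k(z)\,\kappa(u-b(z)).$$
Put $G_k=0$ for $z\notin A_k$. We have $|b|\le C$, $|\nabla b|\le CL/\ell_{k+1}$ and $|\nabla\lambda|\le CL$. So $G_k$ is smooth, is supported in a fixed compact set, and satisfies
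$$0\le G_k\le C\ell_{k+1},\qquad|\nabla G_k|\le CL.$$

Apply Lemma 7 with $t=t_k$ and $\mathcal T=\{t_0,\ldots,t_K\}\setminus\{t_k\}$. Take the $a_\tau$ independent and uniform on $D\mathbf e_1+[0,1]^d$, where $D$ is a constant exceeding the diameter of $A_k$. For $n\ne0$, the first coordinate of $n\cdot\mathbf a$ is at least $D$. Hence $H_k([z,u]_{t_k})=0$ for $z\in A_k$. The correction $H_k$ is smooth, has fixed compact support, and satisfies
$$|H_k|\le C\ell_{k+1}|A_k|=o(1),\qquad|\nabla H_k|\le CL.$$

*The coupling.* Put $p=p_1+\sum_{k=1}^{K-1}(G_k+H_k)$. Lemma 7 gives the correct marginals. For large $L$, we have $p_0/2\le p\le Cp_0$. By (21), its velocity is $CL$-Lipschitz at all times. By (23),
$$I(\pi)\le\|p-p_0\|_*^2\le C\Big(\ell_1^2+\sum_{k=1}^{K-1}\ell_{k+1}^2|A_k|\Big)\le CL^{-2\beta_K}=CL^{-\alpha}.$$

No term of the sum changes $M_0$, and only the $k$th changes $M_{t_k}$. Thus, on $A_k$,
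$$\bar u_\pi(\cdot,t_k)=v_k+\frac{\lambda}{1+\lambda}\,\frac{1+\ell_{k+1}}{\ell_{k+1}}\,e.\tag{24}$$
The coefficient of $e$ lies in $[0,1]$ and equals one on the inner balls of radius $r_k$. The points in (22) lie in those inner balls. Induction therefore proves (22) for every good seed.

*The remaining seeds.* Off $A_k$, (21) gives $\bar u_\pi(\cdot,t_k)=\bar u_0(\cdot,t_k)+o(1)$ uniformly. For $k\le K-2$, (24) gives the same on $A_k$. Since also $m=o(1)$, we obtain $Z_{K-1}=\Psi_{K-1}(x)+o(1)$ uniformly in $x$.

By (18), $Z_{K-1}\in A_{K-1}$ forces $\operatorname{dist}(x,\mathcal Q)=o(1)$. For all other seeds, $Z_K=\Psi_K(x)+o(1)$. For every seed and all large $L$, (24) gives $|Z_K-\Psi_K(x)|\le C_R$. This constant is independent of $\gamma$, because it involves only the values of $T$ and $\bar u_0$ on bounded sets. Therefore
$$\limsup_{L\to\infty}\mathbb E|Z_K-T(Z_0)|^2\le C_R'\gamma+\int_{\mathcal Q^c}|\Psi_K-T|^2d\mu,$$
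$$\Pr(Z_K\ne T(Z_0))\le\gamma|\mathcal Q|+\mu(\mathcal Q^c).$$
Both $\Psi_K$ and $T$ belong to $L^2(\mu)$. Choose $R$, and then $\gamma$, to make the right sides less than $\eta^2$ and $\eta$ respectively. □

### D.4 Proof of Proposition 5

The map $x\mapsto Z_K$ is $C^1$ and sends $\mu$ to a law with bounded density. It has no critical point, since otherwise an interval of mass comparable to $r$ would map into one of length $o(r)$. By the chain rule, each Euler step is monotone on the range of the preceding iterate.

Suppose a sequence of such couplings has $I(\pi)\to0$. By (19), each step converges locally in measure to the corresponding step for $\pi_0$.

Assume inductively that $Z_k\to\Psi_k$ locally uniformly, for some $k<K$. By (18), $\Psi_k$ is onto, so the ranges of $Z_k$ eventually contain any given compact interval. Monotone functions converging locally in measure to a continuous function converge locally uniformly. Hence $Z_{k+1}\to\Psi_{k+1}$ locally uniformly.

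It follows that $(\Psi_K)_\#\mu=\nu$, contradicting $\eta_K>0$. □

## E THE HIGH-DIMENSIONAL CALCULATION

We prove Proposition 6. Convexity gives
$$I(\pi)\le\epsilon I(\pi^G)=\frac{\epsilon d}2\log\frac{64}{15}\le\epsilon d.$$

Put $V=X_0+X_1$. Under $\pi_0$, it has covariance $\frac{13}4I_d$, and $\mathbb E[X_1\mid V]=\frac9{13}V$. Under $\pi^G$, the cross-covariance is $-\frac{21}{16}I_d$, so $V$ has covariance $\frac58I_d$ and $\mathbb E[X_1\mid V]=\frac32V$. The posterior probability $w(v)$ of the second component satisfies
$$\frac{w(v)}{1-w(v)}=\frac\epsilon{1-\epsilon}\Big(\frac{26}5\Big)^{d/2}e^{-42|v|^2/65}.\tag{25}$$

For the seed $x$, the first step gives $v=2Z_1=(1-\frac{21}{16}\epsilon)x$, so $|v|\le|x|$. The second step is
$$Z_2=\mathbb E_\pi[X_1\mid V=v]=\Big(\frac32-\frac{21}{26}(1-w(v))\Big)v.$$
Hence $|Z_2-\frac32x|\le(2\epsilon+1-w(v))|x|$. Since
$$\frac12\log\frac{26}5-\frac1{20}-\frac{42}{65}\cdot\frac{11}{10}>\frac1{20},$$
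formula (25) gives $1-w(v)\le\epsilon$ when $|x|^2\le1.1d$. The chi-squared Chernoff bound and Cauchy–Schwarz now yield
$$\mathbb E\big|Z_2-\tfrac32Z_0\big|^2\le9\epsilon^2d+9\,\mathbb E\big[|Z_0|^2\mathbf 1_{|Z_0|^2>1.1d}\big]\le Ce^{-2cd}.$$
As $\frac32Z_0\sim\nu$, this proves the error bound.

At time zero, the field is linear with slope of magnitude at most three. At time $1/2$, it is a linear function plus a fixed multiple of $w(v)v$, where $v=2z$. We have
$$\nabla_v(wv)=wI_d-\tfrac{84}{65}\,w(1-w)\,vv^\top.$$
For $|v|^2\ge4d$, (25) gives $w\le Ce^{-2|v|^2/5}$. Thus $w|v|^2\le Cd$ everywhere, which proves the Lipschitz bound. □
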